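# The Risk Region of Multi-task Federated Edge Learning over a Wireless Multiple-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task federated edge learning, each device needs its own model, and all devices share one wireless uplink. This paper determines which vectors of excess risks are attainable in $T$ channel uses. Protocols may use unlimited interaction, arbitrary coding and over-the-air aggregation. The discrepancies between devices and their SNRs are arbitrary. For almost every class of $2^p$ classifiers on $d$-bit features, and equal sample sizes, the answer is obtained up to universal constants. It is the discrepancy-weighted PAC bound, with each remote sample replaced by the raw examples that fit through the channel at one common point of the multiple-access capacity region. The same answer holds for a single periodic neuron up to one logarithmic factor. In particular, for $N$ devices with $n$ examples each, forming $G$ equal cohorts, the minimax excess risk is of order

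$$\min\left\{1,\sqrt{\frac{p}{\min\{Nn/G,\ n+T\log(1+N\,\mathrm{SNR})/(Gd)\}}}\right\}.$$

The converse divides the received information among the devices by a Shapley value, and then places each task between two random halves of its interference.

## I. Introduction

Federated Learning (FL) trains models on data that stay at edge devices [1]. When the devices have different data distributions, each should receive a model of its own. Mahara, Shruti M., Bharath and Murthy [2] proposed MtFEEL for this purpose. Each device minimises a weighted average of the empirical losses in the network, and the weights come from a Probably Approximately Correct (PAC) bound involving pairwise discrepancies. Signed gradients are sent over a Rayleigh fading uplink.

Two separate guarantees are given in [2]. The PAC bound ignores the channel. The convergence bound, of order $\max\{1/\mathrm{SNR},1/\sqrt T\}$, concerns the gradients of one algorithm. The question behind both is the following: *given the sample sizes, discrepancies, SNRs and air time, how well can all the devices generalise?* This question is answered here for non-convex model classes that are either generic or given by a single periodic neuron.

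### A. Related Work and Motivation

Weighted multi-source bounds go back to domain adaptation [3]. On the communication side, the superposition of wireless signals computes sums at no extra cost [4]. This is the basis of over-the-air FL [5], and of proposals to superimpose several learning tasks [6]. For mean estimation, analog aggregation is exponentially better than digital transmission and is nearly optimal [7]. One might therefore hope for two large gains over uploading data: aggregation within a task, and reuse of the channel across tasks.

Known converses do not exclude these gains. Those in [8]–[10] count the bits sent by individual devices, whereas over the air all devices transmit in every slot.

The closest results concern learning with bounded memory [11]. It was shown in [12] that parities with label bias $\epsilon$ need $\Omega(d^2/\epsilon)$ bits of memory unless the sample is exponentially large. The conjectured $\Omega(d^2/\epsilon^2)$ was recently proved for one pass [13], [14]. Several passes are treated in [15]–[17]. A multi-pass learner can simulate over-the-air aggregation, so such bounds bear on a single task.

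However, even an optimal memory bound would not settle the multi-task problem. A streaming learner can treat the tasks one after another in the same memory. Such a bound can show that each task must fit into the channel, but not that the tasks must divide it. Direct-sum theorems are known in related settings [18], [19], but they concern messages or binary parity queries.

### B. Contributions of the paper

1. Every protocol is shown to have one rate vector in the capacity region that limits all devices at once (Theorem 1). This holds for arbitrary discrepancies, SNRs and sample sizes.
2. A non-interactive scheme that uploads raw examples matches the bound (Theorem 2). Thus both hoped-for gains are at most constant factors for almost every class. With unequal sample sizes, the match additionally requires one locally trained model from each device.
3. For networks made of cohorts, the minimax value of the weighted objective of [2] is determined for every weight vector (Theorem 3).

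Several earlier ideas are used. Information is measured under a signal-free distribution as in [18], and the Shapley value is from [20]. The bound on feedback rates follows the idea of Thomas [21]. The greedy decompositions are of the kind used in [22], [23], and tracking a learner by a mixture of simple posteriors is in the spirit of [11]. The new steps are the two-sided splitting of the interference and an indistinguishability result that needs only the mutual information at the two ends of a chain.

Section II gives the model, and Sec. III states the converse. The matching algorithm is in Sec. IV. Section V gives the steps of the converse, Sec. VI treats cohorts, and Sec. VII concludes. Proofs are in the appendices.

## II. System Model

There are $N$ devices and a Base Station (BS). Device $j$ holds a sample $S_j$ of $n_j\ge1$ i.i.d. examples from a distribution $\mathcal D_j$ on $\{0,1\}^d\times\{\pm1\}$. The samples are independent. The model class $\mathcal H$ has at most $2^p$ classifiers, and $\mathcal L_j(h):=\Pr_{\mathcal D_j}[h(x)\ne y]$.

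A pseudometric $(\Delta_{kj})$ on the devices is known to everyone. The distributions are *admissible* if their discrepancies satisfy

$$\max_{h\in\mathcal H}|\mathcal L_k(h)-\mathcal L_j(h)|\le\Delta_{kj}\quad\text{for all }k,j.$$

After the communication, device $k$ outputs a classifier $\hat h_k$, which need not belong to $\mathcal H$. Define

$$\mathrm{Exc}_k:=\mathbb E\,\mathcal L_k(\hat h_k)-\min_{h\in\mathcal H}\mathcal L_k(h),\qquad \mathrm{Risk}_k:=\sup_{\text{admissible}}\mathrm{Exc}_k .$$

Throughout, $M:=\max\{2,d,p,\sum_jn_j\}$, logarithms are to base 2, and $c,C,c_i,C_0$ are universal positive constants. For a vector $v$, write $v(A):=\sum_{j\in A}v_j$.

### A. Channel Model

In slot $t=1,\dots,T$ the BS receives

$$r(t)=\sum_{j=1}^Ng_j(t)s_j(t)+z(t),$$

where the fading coefficients $g_j(t)$ and the noise $z(t)$ are independent $\mathcal{CN}(0,1)$ variables. As in [2], the downlink is perfect. The symbol $s_j(t)$ may be any function of $S_j$, the earlier outputs, the fading, and private or shared randomness. The output $\hat h_k$ may depend on $S_k$, all channel outputs, the fading and the randomness. For all admissible distributions it is required that

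$$\frac1T\sum_{t=1}^T\mathbb E|g_j(t)s_j(t)|^2\le \mathrm{SNR}_j.\tag{1}$$

If the symbols ignore the current fading, (1) is the usual average transmit power constraint. It also permits phase alignment and channel inversion. Scheduled transmission of signed gradients and over-the-air aggregation are special cases.

## III. Main Result - I

Three definitions are needed to state the result.

**Definition 1 (Rate region).** Let $\mathcal C$ be the set of $R\in\mathbb R_+^N$ with $R(A)\le\log(1+\mathrm{SNR}(A))$ for every set $A$ of devices.

This is the capacity region of the Gaussian multiple-access channel without fading or feedback.

**Definition 2 (Rate-limited PAC bound).** For $R\in\mathcal C$, let $m_{kk}:=n_k$, and let $m_{kj}:=\min\{n_j,TR_j/d\}$ for $j\ne k$. Define

$$\mathcal E_k(R):=\min\left\{1,\ \min_{\alpha}\left[\sum_j\alpha_j\Delta_{kj}+\sqrt{p\sum_j\frac{\alpha_j^2}{m_{kj}}}\right]\right\},\qquad \mathcal M_k:=\min_j\left[\Delta_{kj}+\sqrt{\frac p{n_j}}\right].$$

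Here $\alpha$ ranges over probability vectors supported on $\{j:m_{kj}>0\}$.

The first quantity is the finite-class form of the weighted bounds in [2], [3], evaluated on the examples that can be uploaded at rates $R$. The second is the guarantee from adopting the best locally trained model. If all $n_j$ are equal, then $\mathcal M_k\ge\mathcal E_k(R)$.

Given parameters $\epsilon,\gamma$, a function $f:\{0,1\}^d\to\{\pm1\}$ and a list $X$ of examples, let

$$L_f(X):=\prod_{(x,y)\in X}(1+\epsilon yf(x)),\qquad \bar L_f(X):=\min\{L_f(X),e^\gamma\}.$$

The average over $\mathcal H$ is written $\mathbb E_h$, and the average over all functions is written $\mathbb E_f$.

**Definition 3 (Generic class).** A class of $2^p$ classifiers is *generic* if, with $\gamma=p/20$,

$$\left|\mathbb E_h\prod_{i=1}^4\bar L_h(X_i)-\mathbb E_f\prod_{i=1}^4L_f(X_i)\right|\le e^{-\gamma}.\tag{2}$$

This is required for every power of two $\epsilon\in[1/M,1/2]$ and any four lists, possibly empty, each with at most $\min\{2M,\gamma/(200\epsilon^2)\}$ examples and no repeated feature.

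**Proposition 1.** If $p\ge C_0\log M$, then $2^p$ independent uniformly random classifiers form a generic class with probability at least $1-2^{-p}$.

*Proof:* See Appendix A.

**Assumption 1.** For a sufficiently large $C_0$, one of the following holds.

- (a) $\mathcal H$ is generic and $\min\{p,d\}\ge C_0\log M$. In this case $\Gamma:=p$.
- (b) $\mathcal H$ is the single neuron $h_w(x)=\cos(\pi w^{\mathsf T}x)$ with $w\in\{0,1\}^d$, and $p=d\ge C_0\log^2M$. In this case $\Gamma:=p/\log^2M$.

**Theorem 1 (Converse).** Under Assumption 1, for every protocol with $T$ slots there is $R\in\mathcal C$ such that

$$\mathrm{Risk}_k\ \ge\ c\sqrt{\Gamma/p}\;\min\{\mathcal E_k(R),\mathcal M_k\}\qquad\text{for all }k=1,\dots,N.$$

*Proof:* See Appendix F.

The factor $\sqrt{\Gamma/p}$ equals $1$ in case (a) and $1/\log M$ in case (b). In the hard instances, a member of $\mathcal H$ is Bayes optimal and the discrepancy bounds hold for all classifiers. The same lower bound therefore holds for any larger class. For example, the bound of case (b) applies to ReLU networks with one hidden layer of $d+1$ units.

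## IV. A Matching Algorithm

In a large network, a device's rate may be worth less than one example. Algorithm 1 lets such a device transmit with small probability and correspondingly higher power.

**Algorithm 1 (input $R\in\mathcal C$).**

1. Put $\mu_j:=\min\{n_j,TR_j/d\}/128$. Devices with $\mu_j=0$ stay silent.
2. Order the other devices by increasing $\mathrm{SNR}_j/\mu_j$. Silence the longest initial segment whose $\mu$-mass is at most $p$.
3. Using shared randomness, activate each remaining device independently with probability $\pi_j:=\min\{1,\mu_j\}$.
4. Each active device sends $\lceil\mu_j\rceil$ examples with a random Gaussian codebook of power $\mathrm{SNR}_j/\pi_j$. The BS decodes jointly by maximum likelihood and broadcasts the result.
5. Device $k$ takes a minimiser $\alpha$ in Definition 2 and sets $\rho_k:=2\sum_j\alpha_j\Delta_{kj}$. It minimises the empirical error on $S_k$ together with the examples received from other devices $j$ with $\Delta_{kj}\le\rho_k$.

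**Theorem 2 (Achievability).** Let $\mathcal H$ be any class of at most $2^p$ classifiers, and let $\min\{p,d\}\ge C_0\log M$. For every $R\in\mathcal C$, Algorithm 1 satisfies (1) and gives $\mathrm{Risk}_k\le C\mathcal E_k(R)$ for all $k$. If each device also delivers its local empirical risk minimiser, then $\mathrm{Risk}_k\le C\min\{\mathcal E_k(R),\mathcal M_k\}$ is attainable.

*Proof:* See Appendix G.

For a generic class and equal sample sizes, the set of attainable risk vectors is therefore, up to universal constant factors,

$$\{(e_1,\dots,e_N):\ \text{some }R\in\mathcal C\text{ has }e_k\ge\mathcal E_k(R)\text{ for all }k\}.$$

## V. Converse Analysis

An example is *null* if it is uniform on $\{0,1\}^d\times\{\pm1\}$. It has *bias $\epsilon$ towards $h$* if its density relative to the null law is $1+\epsilon yh(x)$. The aim is to show that a bias planted near device $k$ goes unnoticed.

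It is not enough to bound what the BS learns about these devices. A strong outside device can jam the channel with a signal derived from its own data. It can then cancel that signal from the feedback, decode the others' examples, and announce a trained model. The BS learns only about $p$ bits about those examples, yet learning succeeds. On the other hand, conditioning on all outside devices may charge the whole channel to every task. The definition below avoids both problems.

Split the noise as $z=z^-+z^+$, with independent $\mathcal{CN}(0,1/2)$ entries. Let $\omega$ collect the fading and all private and shared randomness, and put $\Xi:=(\omega,r,z^-)$.

**Definition 4 (Information shares).** For given admissible distributions, the share of device $j$ is

$$\psi_j:=\mathbb E\,I\big(S_j;\Xi\,\big|\,S_{\text{devices before }j}\big),$$

where the expectation is over a uniformly random order of the devices.

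**Proposition 2.** The shares have the following properties.

- (i) $\psi/(4T)\in\mathcal C$.
- (ii) Let $A$ be any set of devices, and let $A^-$ contain each device outside $A$ independently with probability $1/2$. Then
$$\mathbb E\,I(S_A;\Xi\mid S_{A^-})\le\sum_{j\in A}\min\{(d+1)n_j,\,2\psi_j\}.$$

*Proof:* See Appendix B.

By (ii), neither random half of the outside devices knows much about $A$. One half will be added to the received signal before the devices of $A$, and the other half after them. The resulting partial sums form a chain with two uninformative ends, to which the next result applies.

**Proposition 3.** Let Assumption 1 hold, and let $\epsilon\in[1/M,1/2]$ be a power of two. Let $S=(S_1,\dots,S_b)$ consist of at most $2M$ independent null examples, in nonempty blocks of size at most $c_0\Gamma/\epsilon^2$. Suppose that random variables $U_0,\dots,U_b$ satisfy the following.

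- (C1) $U_i$ is a function of $(U_{i-1},S_i)$, and $U_{i-1}$ is a function of $(U_i,S_i)$.
- (C2) $S_{\le i}$ and $S_{>i}$ are independent given $U_i$.
- (C3) $I(S;U_0)+I(S;U_b)\le c_0\Gamma d/\epsilon^2$.

Draw $h$ uniformly from $\mathcal H$, and give each example any prescribed bias in $[0,\epsilon]$ towards $h$. Keep the conditional law of $U_b$ given $S$ unchanged. Then the law of $U_b$ changes by at most $1/10$ in total variation.

*Proof:* See Appendix C for case (a) and Appendix D for case (b).

**Proposition 4.** Let Assumption 1 hold. Fix admissible distributions that are null on a set $A\ni k$, and let $\psi$ be their shares. Let $\epsilon\le1/2$ be a power of two with $\epsilon^2\ge101/M$, and suppose that

$$\max_{j\in A}n_j\le\frac{c_1\Gamma}{\epsilon^2},\qquad n_k+\sum_{j\in A}\min\{n_j,\psi_j/d\}\le\frac{c_1\Gamma}{\epsilon^2}.\tag{3}$$

Give each $j\in A$ a bias $\epsilon_j\in[0,\epsilon]$ towards a common uniformly random $h\in\mathcal H$, with $\epsilon_k=\epsilon$. Then $\mathbb E_h\mathrm{Exc}_k\ge\epsilon/8$.

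*Proof:* See Appendix E.

## VI. Main Result - II: Cohorts Sharing a Wireless Channel

In Theorem 1, the hardest distributions may depend on $k$. The weighted objective of [2] calls for one instance that is hard for many devices together. Suppose, as in the experiments of [2], that all $n_j=n$ and that the devices form cohorts $A_1,\dots,A_G$. Let $\Delta_{kj}=0$ within a cohort and $\Delta_{kj}=1$ otherwise. Define

$$m_g(R):=\sum_{j\in A_g}\min\{n,TR_j/d\},\qquad E_g(R):=\min\left\{1,\sqrt{\frac{p}{n+m_g(R)}}\right\}.$$

**Theorem 3.** Under Assumption 1, for every probability vector $\lambda$ on the devices,

$$c\sqrt{\Gamma/p}\,\min_{R\in\mathcal C}\sum_g\lambda(A_g)E_g(R)\ \le\ \inf_{\text{protocols}}\ \sup_{\text{admissible}}\ \sum_k\lambda_k\mathrm{Exc}_k\ \le\ C\min_{R\in\mathcal C}\sum_g\lambda(A_g)E_g(R).$$

*Proof:* See Appendix F.

Take equal cohorts, a common SNR and uniform $\lambda$. The rates $R_j=\log(1+N\,\mathrm{SNR})/N$ lie in $\mathcal C$ by concavity. For any $R\in\mathcal C$, at least half of the cohorts have $R(A_g)\le2\log(1+N\,\mathrm{SNR})/G$. These two facts give the formula in the abstract.

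For a generic class, collaboration thus improves on local training by a large factor only when

$$T\log(1+N\,\mathrm{SNR})\gg Gd\max\{n,p\}.$$

There is also no floor imposed by the SNR. At any positive SNR, the accuracy of pooled training is reached, up to a constant, after $O(Nnd/\log(1+N\,\mathrm{SNR}))$ slots.

## VII. Conclusions

For generic classes and equal sample sizes, the attainable risks of multi-task edge learning are the image of the multiple-access capacity region under the weighted PAC bound, up to constants. Interaction, analog aggregation and superposition of tasks do not improve on this order. The same holds for a single periodic neuron up to a logarithm.

Some hypothesis on the class is needed, as the gains for mean estimation in [7] indicate. The matching algorithm uses known discrepancy bounds and ignores computational cost, while the converse needs neither concession. With unequal sample sizes, the region remains undetermined when the air time does not suffice for one local model per device.

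## Appendix A: Proof of Proposition 1

For each permitted list, $\mathbb E_fL_f(X_i)^6\le e^{18\epsilon^2|X_i|}\le e^{0.09\gamma}$. Using $\mathbf 1\{L>e^\gamma\}\le e^{-2\gamma}L^2$ and Hölder's inequality,

$$0\le\mathbb E_f\Big[\prod_iL_f(X_i)-\prod_i\bar L_f(X_i)\Big]\le4e^{-1.91\gamma}\le e^{-\gamma}/2.\tag{4}$$

The truncated product lies in $[0,e^{4\gamma}]$. By Hoeffding's inequality, its average over the random class differs from its mean by more than $e^{-\gamma}/2$ with probability at most

$$2\exp(-2^pe^{-10\gamma}/2)\le2\exp(-e^{0.19p}/2).$$

There are at most $2^{16M^2}$ choices of $\epsilon$ and the lists. A union bound completes the proof. ∎

## Appendix B: Proof of Proposition 2

By independence of the samples, $I(S_j;\Xi\mid S_B)=I(S_j;\Xi,S_B)$ for $j\notin B$. This quantity is therefore nondecreasing in $B$.

*(i)* For $j\in B$, add all of $B^c$ to the conditioning in Definition 4. The chain rule then gives $\psi(B)\le I(S_B;\Xi\mid S_{B^c})$.

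Split $A$ into $B$ and $A\setminus B$ according to signs $\sigma_j$, and put $v(t):=\sum_{j\in A}\sigma_jg_j(t)s_j(t)$. Given $S_{B^c}$, $\omega$, $z^-$ and the earlier outputs, observing $r(t)$ is equivalent to observing $v(t)+z^+(t)$. The Gaussian maximum-entropy bound gives

$$\psi(B)\le\sum_t\log\big(1+2\mathbb E|v(t)|^2\big).$$

The same bound holds for $A\setminus B$. Averaging over uniform signs removes the cross terms of $|v(t)|^2$. By concavity and (1),

$$\psi(A)\le2T\log(1+2\,\mathrm{SNR}(A))\le4T\log(1+\mathrm{SNR}(A)).$$

*(ii)* Give the devices independent uniform times $\tau_i\in[0,1]$, and put

$$\phi_j(u):=\mathbb E\,I\big(S_j;\Xi\mid S_{\{i\ne j:\tau_i<u\}}\big).$$

The function $\phi_j$ is nondecreasing, and $\psi_j=\int_0^1\phi_j$. Take $A^-=\{i\notin A:\tau_i<1/2\}$, and expand $I(S_A;\Xi\mid S_{A^-})$ by the chain rule in the order of the times. The conditioning set for $j$ lies in $\{i\neq j:\tau_i<\max(\tau_j,1/2)\}$. Hence the expected term for $j$ is at most

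$$\tfrac12\phi_j(\tfrac12)+\int_{1/2}^1\phi_j\le2\psi_j.$$

It is also at most $H(S_j)\le(d+1)n_j$. ∎

## Appendix C: Proof of Proposition 3 for a Generic Class

A bias in $[0,\epsilon]$ is a mixture of the biases $\pm\epsilon$. Flipping fixed labels preserves all the hypotheses. By convexity of total variation, every bias may therefore be taken equal to $\epsilon$.

Denote the examples by $Z_a$, and regard sub-samples as sets of indexed examples $(a,Z_a)$. All probabilities refer to the null law. Put

$$K:=\lfloor\gamma/(400\epsilon^2)\rfloor,\qquad\eta:=2^{-d/8},\qquad\kappa:=2^{-d/2}.$$

For small $c_0$, each block has at most $K$ examples. A quantity is called *small* if it is $O(M^{-3})$. Since $b\le2M$ and $M\ge C_0$, a sum of $O(b)$ small quantities is below $1/40$.

**Step 1: Cores.** Set $X_0=\emptyset$. Given $X_{i-1}$, let $Y_i:=X_{i-1}\cup S_i$. For each value $u$ of $U_i$, partition the possible values of $Y_i$ as follows.

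Start with the family $\mathcal F$ of all values. While $\Pr(Y_i\in\mathcal F\mid u)\ge\eta$, choose an inclusion-maximal set $X$ with

$$\Pr(Y_i\in\mathcal F,\ Y_i\supseteq X\mid u)\ge\kappa^{|X|}\Pr(Y_i\in\mathcal F\mid u).$$

Remove from $\mathcal F$ the members that contain $X$. They form a *piece* with *core* $X$. Values left at the end are *rejected* and have empty core. Ties are broken by a fixed rule.

Let $X_i$ be the core of $Y_i$, and let $D_i:=Y_i\setminus X_i$. For a piece with core $X$, the construction and maximality give

$$\Pr(Y_i\supseteq X\mid u)\ge\eta\kappa^{|X|},\qquad \Pr(D_i\supseteq B\mid u,\text{piece})\le\kappa^{|B|}\ \text{ for all }B.\tag{5}$$

Backward cores are defined symmetrically. Thus $X'_b=\emptyset$, and $X'_{i-1}$ is the core of $X'_i\cup S_i$ given $U_{i-1}$.

Let $\Omega$ be the event that no rejection occurs, all cores have size at most $K$, and no set $X_{i-1}\cup S_i\cup X'_i$ has a repeated feature.

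**Step 2: $\Omega$ is likely.** Each rejection has small probability, and so does a repeated feature in $S$. To control the sizes, let

$$\iota:=\log\frac{\Pr(S\mid U_b)}{\Pr(S)}.$$

For a fixed index set $I$ within the first $i$ blocks,

$$\mathbb E\big[2^{(d+1)|I|}\Pr(Z_I\mid U_i)\,2^{-\iota}\big]\le1.\tag{6}$$

Indeed, fix $U_b$. By (C1), $U_i$ is then a function of $S_{>i}$ alone. Hence $2^{(d+1)|I|}\Pr(Z_I\mid U_i)\Pr(S)$ sums to one over $S$, which gives (6).

Suppose $\iota\le Kd/8$ and $X_i$ has index set $I$ with $|I|>K$. By (5), the variable in (6) is at least $2^{d|I|/4}$. Markov's inequality and a union bound over $I$ bound the probability of this by $\sum_{s\ge1}(2M)^s2^{-ds/4}$, which is small.

The negative part of $\iota$ has mean at most 1, so $\Pr(\iota>Kd/8)\le8(I(S;U_b)+1)/(Kd)$. The backward cores are treated in the same way using $U_0$. By (C3), for small $c_0$,

$$\Pr(\Omega^c)\le\frac{8\,(I(S;U_0)+I(S;U_b)+2)}{Kd}+\frac1{40}\le\frac3{40}.\tag{7}$$

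**Step 3: Conditioning on $\Omega$ preserves the chain.** Let $V_i:=(U_i,X_i,X'_i)$. Given $U_i$, the core $X_i$ is a function of $S_{\le i}$ and $X'_i$ is a function of $S_{>i}$, by (C1). By (C2), $S_{\le i}$ and $S_{>i}$ remain independent given $V_i$.

The states $V_j$ with $j<i$ are functions of $(V_i,S_{\le i})$, and those with $j>i$ are functions of $(V_i,S_{>i})$. Moreover, $\Omega$ is an intersection of events each determined by one triple $(V_{j-1},S_j,V_j)$. Given $V_i$, it is therefore a product event. So the conditional independence also holds given $\Omega$. Write $\hat{\mathbb E}:=\mathbb E[\,\cdot\mid\Omega]$.

**Step 4: Errors only add.** Fix $h$, and put

$$F_i:=\bar L_h(X_i),\quad G_i:=\bar L_h(X'_i),\quad l_i:=\bar L_h(S_i),\quad f_i:=\hat{\mathbb E}\Big[\prod_{j\le i}l_j\,\Big|\,V_i\Big].$$

By Step 3, $f_i=\hat{\mathbb E}[f_{i-1}l_i\mid V_i]$. Define the local errors

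$$a_i:=\hat{\mathbb E}\Big[G_i\,\big|\hat{\mathbb E}[F_{i-1}l_i\mid V_i]-F_i\big|\Big],\qquad a'_i:=\hat{\mathbb E}\Big[F_{i-1}\big|\hat{\mathbb E}[l_iG_i\mid V_{i-1}]-G_{i-1}\big|\Big].$$

The deficit $\delta_i:=(F_i-f_i)_+$ satisfies $0\le\delta_i\le F_i$ and

$$\delta_i\le\big|F_i-\hat{\mathbb E}[F_{i-1}l_i\mid V_i]\big|+\hat{\mathbb E}[\delta_{i-1}l_i\mid V_i].$$

Multiply by $G_i$ and take expectations. Using $\delta_{i-1}\le F_{i-1}$,

$$\hat{\mathbb E}[\delta_iG_i]\le a_i+\hat{\mathbb E}[\delta_{i-1}l_iG_i]\le a_i+a'_i+\hat{\mathbb E}[\delta_{i-1}G_{i-1}].$$

Since $\delta_0=0$ and $G_b=1$,

$$\hat{\mathbb E}(F_b-f_b)_+\le\sum_i(a_i+a'_i).\tag{8}$$

**Step 5: The local errors are small on average over $h$.** By symmetry it suffices to treat $a_i$. One has

$$\Pr(\Omega)\,a_i=\mathbb E\Big[G_i\,\big|\mathbb E[\mathbf 1_\Omega(F_{i-1}l_i-F_i)\mid V_i]\big|\Big],$$

and

$$F_{i-1}l_i-F_i=\big[F_{i-1}l_i-F_i\bar L_h(D_i)\big]+F_i\big(\bar L_h(D_i)-1\big).\tag{9}$$

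Without truncation the bracket vanishes identically. For each outcome in $\Omega$, expanding its square and applying (2) bounds its second moment over $h$ by $4e^{-\gamma}$. Also $\mathbb E_hG_i^2\le2e^{\gamma/400}$. By the Cauchy–Schwarz inequality, the contribution of the bracket is small.

For the second term of (9), condition further on the piece of $Y_i$. It suffices to show that $\mathbb E_h[F_iG_i|\xi_h|]$ is small, where

$$\xi_h:=\mathbb E\big[\mathbf 1_\Omega(\bar L_h(D_i)-1)\mid V_i,\text{piece}\big].\tag{10}$$

Only conditioning values compatible with $\Omega$ matter. For them, $\mathbb E_hF_iG_i\le2$ by (2). It is therefore enough to bound $\mathbb E_h[F_iG_i\xi_h^2]$.

Write $\xi_h^2$ using two conditionally independent outcomes, with discarded sets $D$ and $\tilde D$. When both outcomes lie in $\Omega$, neither set shares a feature with $X_i\cup X'_i$. Let $\nu$ count the elements of $\tilde D$ whose feature occurs in $D$. By (2),

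$$\mathbb E_h\big[F_iG_i(\bar L_h(D)-1)(\bar L_h(\tilde D)-1)\big]\le4e^{-\gamma}+\mathbb E_f[L_f(D)L_f(\tilde D)]-1\le4e^{-\gamma}+2^\nu-1.$$

The right side is nonnegative, so the indicators of $\Omega$ can be dropped. Since $X'_i$ is independent of $Y_i$ given $U_i$, the second bound in (5) applies to $\tilde D$. For fixed $D$, at most $8M^2$ indexed examples have a feature that occurs in $D$. Counting subsets gives $\mathbb E2^\nu\le(1+\kappa)^{8M^2}$. Hence

$$\mathbb E_h[F_iG_i|\xi_h|]\le\sqrt{2\big(4e^{-\gamma}+(1+\kappa)^{8M^2}-1\big)},$$

which is small.

**Step 6: Conclusion.** Let $\mathcal A$ be an event determined by $U_b$. Its probability under the biased law is

$$\mathbb E_h\mathbb E[L_h(S)\mathbf 1_{\mathcal A}]\ge\Pr(\Omega)\,\mathbb E_h\hat{\mathbb E}[f_b\mathbf 1_{\mathcal A}].$$

On $\Omega$, (2) gives $\mathbb E_hF_b\ge1-e^{-\gamma}$. By (8) and Step 5, the right side is at least $\Pr(\mathcal A\cap\Omega)-1/40$. By (7), this is at least $\Pr(\mathcal A)-1/10$. Since $\mathcal A$ is arbitrary, the claim follows. ∎

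## Appendix D: Proof of Proposition 3 for the Single Neuron

The functions $h_w$ are parities, so linear relations among examples must be controlled as well as repetitions. Identify each example with a vector $Z_a\in\mathbb F_2^{d+1}$. For an index set $B$, let

$$Z^{\oplus}_B:=\sum_{a\in B}Z_a,\qquad \chi_B(w):=\prod_{a\in B}y_ah_w(x_a).$$

Put $\gamma:=d/(1000\log M)$ and $q:=\lceil10\log M\rceil$. Let $\ell\in[40\gamma,41\gamma]$ be an even integer, and define $K,\eta,\kappa$ as in Appendix C. Then $(2M+1)^\ell\le2^{d/12}$ and $K\ge q$.

In the definition of $\Omega$, replace the absence of repeated features by the following condition: no nonempty set of at most $3\ell$ examples in $X_{i-1}\cup S_i\cup X'_i$ has features summing to zero. This fails with probability at most $2^{-3d/4}$. On $\Omega$, the signs $y_ah_w(x_a)$ in each such set are $3\ell$-wise independent and unbiased for uniform $w$.

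**Polynomial approximation.** Take four lists as in Definition 3, denoted here by $J_1,\dots,J_4$. Put

$$\zeta_i:=\operatorname{artanh}(\epsilon)\sum_{(x,y)\in J_i}yf(x),$$

so that $L_f(J_i)=(1-\epsilon^2)^{|J_i|/2}e^{\zeta_i}$. Define

$$P:=(1-\epsilon^2)^{\sum_i|J_i|/2}\sum_{s<\ell}\frac{(\sum_i\zeta_i)^s}{s!},\qquad Q:=e^{-40\gamma}+2e^{4\gamma}\sum_i(\zeta_i/\gamma)^\ell .$$

Then

$$\Big|\prod_i\bar L_f(J_i)-P\Big|\le Q\ \text{ for every }f,\qquad\mathbb E_fQ\le e^{-20\gamma}.\tag{11}$$

To see this, let $\rho:=\max_i|\zeta_i|/\gamma$. If $\rho\le1$, there is no truncation, and the Taylor remainder is at most $e^{4\gamma}(4e\gamma/\ell)^\ell\le e^{-40\gamma}$. If $\rho>1$, both terms on the left are at most $\rho^\ell e^{4\gamma}$ in absolute value. Finally, $\operatorname{artanh}\epsilon\le1.1\epsilon$ and Khintchine's inequality give

$$\mathbb E_f(\zeta_i/\gamma)^\ell\le(41\cdot1.21/200)^{\ell/2}\le2^{-\ell}.$$

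Both $P$ and $Q$ have degree at most $\ell$. By (11) and (4), inequality (2) holds on $\Omega$ for lists taken from one set $X_{i-1}\cup S_i\cup X'_i$. Thus Steps 3, 4 and 6, and the treatment of the bracket in (9), remain valid. It remains to construct the cores, bound their sizes, and bound (10).

**Cores.** A *pattern* consists of:

- an index set $I$;
- index sets $B_1,\dots,B_t$, disjoint from $I$, each of size less than $\ell$, and linearly independent over $\mathbb F_2$;
- values for $Z_a$, $a\in I$, and for each $Z^\oplus_{B_j}$.

A sub-sample *matches* the pattern if it contains these indices and has these values. The score of the pattern is

$$\sigma:=(d+1)\Big(1-\frac1{2q}\Big)|I|+\frac{dt}2.$$

In Step 1, choose a pattern maximising $2^\sigma\Pr(Y_i\in\mathcal F\text{ and matches}\mid u)$. The matching members of $\mathcal F$ form the piece, and the examples indexed by $I$ form its core. Let $W$ be the span of $B_1,\dots,B_t$. Maximality has three consequences.

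(P1) The piece has probability at least $\eta2^{-\sigma}$ given $u$. This follows by comparison with the empty pattern.

(P2) Suppose $B\notin W$, $B\cap I=\emptyset$ and $|B|<\ell$. Within the piece, the probability that $B$ is present and $Z_B^\oplus$ takes a given value is at most $\kappa$. Otherwise $B$ could be added to the pattern.

(P3) For $J\subseteq\bigcup_jB_j$, the members of $W$ contained in $J$ form a space of dimension $\nu\le|J|/q$.

To prove (P3), note that $(Z_a)_{a\in J}$ takes at most $2^{(d+1)(|J|-\nu)}$ values on the piece. Fix the most likely one and add $J$ to $I$. Replace the $B_j$ by $t-\nu$ independent sets among the $B_j\setminus J$. Maximality gives

$$(d+1)\Big(1-\frac1{2q}\Big)|J|-\frac{d\nu}2\le(d+1)(|J|-\nu),$$

which implies $\nu\le|J|/q$.

Edmonds' theorem [24] states that a matroid on $E$ has $q$ disjoint bases if $|J|\ge q(\operatorname{rk}E-\operatorname{rk}(E\setminus J))$ for every $J\subseteq E$. Apply it to the coordinate functionals of $W$ on $E=\bigcup_jB_j$. By (P3), there are disjoint sets $E_1,\dots,E_q$ such that $W$ projects bijectively onto each $\mathbb F_2^{E_j}$. Hölder's inequality gives

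$$\sum_{B\in W}\epsilon^{2|B|}\le\prod_{j=1}^q\Big(\sum_{B\in W}\epsilon^{2q|B\cap E_j|}\Big)^{1/q}=(1+\epsilon^{2q})^t\le1+4M^{-19}.\tag{12}$$

**Sizes of the cores.** The $|I|+t$ vectors specified by a pattern are independent and uniform under the null law. Hence (6) holds for them, with $|I|+t$ in place of $|I|$. If $|I|>K$ and $\iota\le Kd/(8q)$, then (P1) makes the variable in (6) at least $2^{d|I|/(4q)+dt/2}$.

There are at most $(2M)^{|I|}2^{dt/12}$ choices of indices with given $|I|$ and $t$. Since $d\ge C_0\log^2M$, the union bound is small. Thus (7) holds with $8q$ in place of $8$. Its final bound is unchanged for small $c_0$, because $K/q\ge c\Gamma/\epsilon^2$.

**The bound on (10).** Apply (11) to the single list $D_i$, and replace $\bar L_h(D_i)$ by $P$. This costs at most $e^{2\gamma}e^{-20\gamma}$. Expand $P=\sum_{|B|<\ell}\beta_B\chi_B$ over index sets in $D_i$.

All terms of the exponential series have nonnegative coefficients, so $0\le\beta_B\le\epsilon^{|B|}$. Also $|\beta_\emptyset-1|\le e^{-\gamma}$ by (4) and (11), so the constant term contributes a small amount.

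For $B\notin W$, Parseval's identity and (P2) bound the second moment over $w$ of the corresponding conditional expectation by $\kappa$. These terms contribute at most $e^{2\gamma}2^{d/12}\sqrt\kappa$, which is small.

For the remaining terms, fix an outcome in $\Omega$ and put $\Sigma:=\sum_{B\in W,\,0<|B|<\ell}\beta_B\chi_B$. Apply (11) to the lists $X_i,X'_i$ to get $F_iG_i\le P'+Q'$. These polynomials involve examples disjoint from those in $\Sigma$. By $3\ell$-wise independence and (12),

$$\mathbb E_h[F_iG_i\Sigma^2]\le\mathbb E_f[P'+Q']\ \mathbb E_f\Sigma^2\le8M^{-19}.$$

By the Cauchy–Schwarz inequality, $\mathbb E_h[F_iG_i|\Sigma|]$ is small. Averaging over outcomes completes the proof. ∎

## Appendix E: Proof of Proposition 4

Split the devices outside $A$ into $A^-$ and $A^+$, and number the devices of $A$ as $1,\dots,b$. Let $o_j\in\mathbb C^T$ have entries $g_j(t)s_j(t)$. It is a function of $(S_j,r,\omega)$. Define

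$$u_i:=z^-+\sum_{j\in A^-}o_j+\sum_{j=1}^io_j,\qquad U_i:=(\omega,r,u_i).$$

Property (C1) is immediate. Let $\varphi$ be the common density of $z^-$ and $z^+$. The symbols in a slot depend on $r$ only through earlier slots. Multiplying conditional densities slot by slot, the density of $(u_i,r)$ given all samples and $\omega$ is

$$\varphi\Big(u_i-\sum_{j\in A^-}o_j-\sum_{j=1}^io_j\Big)\ \varphi\Big(r-u_i-\sum_{j=i+1}^bo_j-\sum_{j\in A^+}o_j\Big).$$

For fixed $U_i$, the two factors involve disjoint sets of independent samples. This proves (C2).

The end $U_0$ is a function of $(\omega,r,z^-,S_{A^-})$, and the end $U_b$ is a function of $(\omega,r,z^+,S_{A^+})$. The two halves of the noise are symmetric. By Proposition 2(ii), some split satisfies

$$I(S_A;U_0)+I(S_A;U_b)\le4d\sum_{j\in A}\min\{n_j,\psi_j/d\}.$$

Append a silent block $S_*$ of $v:=\lceil100/\epsilon^2\rceil\le M$ fresh examples, which receive bias $\epsilon$. Add $(S_k,S_*)$ to every state. This preserves (C1) and (C2), and raises the information at each end by at most $(d+1)(n_k+v)$. By (3) and $\Gamma\ge C_0$, Proposition 3 applies when $c_1$ is small and $C_0$ is large.

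The last state determines $\hat h_k$ and $S_*$. Consider the event that the empirical mean of $y\hat h_k(x)$ on $S_*$ is at least $\epsilon/4$. Its null probability is below $0.05$ by Hoeffding's inequality. Its biased probability is therefore below $0.15$.

Under the biased law, a classifier with excess risk at most $\epsilon/4$ has correlation at least $\epsilon/2$ with the label. It then triggers the event with probability at least $0.95$. Hence the excess risk exceeds $\epsilon/4$ with probability at least $1/2$. It is always nonnegative, since $h$ is Bayes optimal. ∎

## Appendix F: Proofs of Theorems 1 and 3

**Theorem 1.** Let $\psi$ be the shares when all devices are null, and put $R:=\psi/(4T)$. This vector lies in $\mathcal C$ by Proposition 2, and it does not depend on $k$.

Fix $k$, and let $e_k:=\min\{\mathcal E_k(R),\mathcal M_k\}$. Then $\sqrt{p/M}\le e_k\le1$. Let $\epsilon$ be the largest power of two not exceeding $c_2\sqrt{\Gamma/p}\,e_k$, where $c_2\le1/2$ and $16c_2^2\le c_1$. Since $\Gamma\ge C_0$, one has $\epsilon^2\ge101/M$.

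Put $A:=\{j:\Delta_{kj}<\epsilon\}$ and $m:=\sum_{j\in A}m_{kj}$. Weights proportional to $m_{kj}$ on $A$ give $e_k\le\epsilon+\sqrt{p/m}$. Hence

$$m\le4p/e_k^2\le4c_2^2\Gamma/\epsilon^2.$$

The definition of $\mathcal M_k$ gives the same bound for each $n_j$ with $j\in A$. The second left-hand side in (3) is at most $4m$, so (3) holds.

Take $\epsilon_j:=(\epsilon-\Delta_{kj})_+$. For every classifier, the risks at devices $i$ and $j$ differ by at most $|\epsilon_i-\epsilon_j|/2\le\Delta_{ij}$. The biased distributions are therefore admissible, and Proposition 4 gives $\mathrm{Risk}_k\ge\epsilon/8$. ∎

**Theorem 3.** The upper bound follows from Theorem 2, since $\mathcal E_k(R)\le\sqrt2E_g(R)$ for $k\in A_g$.

For the lower bound, let $R^*$ attain the minimum, with value $E^*$. Let $\epsilon_g$ be the largest power of two not exceeding $c_3\sqrt{\Gamma/p}\,E_g(R^*)$, where $c_3\le1/2$ and $256c_3^2\le c_1$. As above, $\epsilon_g^2\ge101/M$.

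Draw an instance $\theta$ independently across cohorts. With probability $1/2$ cohort $g$ is null. Otherwise it has bias $\epsilon_g$ towards its own uniformly random member of $\mathcal H$. Given a protocol, put $R:=\mathbb E_\theta\psi(\theta)/(4T)$, which lies in the convex set $\mathcal C$.

Call $g$ *hard* if $E_g(R)\ge E_g(R^*)/4$. Since $E_g((R+R^*)/2)\le\sqrt2\min\{E_g(R),E_g(R^*)\}$, the optimality of $R^*$ gives

$$E^*\le\sqrt2\Big(\sum_{g\text{ hard}}\lambda(A_g)E_g(R^*)+\frac{E^*}4\Big).$$

So the hard cohorts account for at least $0.45E^*$.

For a hard $g$, one has $n+m_g(R)\le16p/E_g(R^*)^2$. Given that $g$ is null, the mean of $\psi_j(\theta)$ is at most $8TR_j$. By concavity and Markov's inequality, with probability at least $1/2$ over the other cohorts,

$$\sum_{j\in A_g}\min\{n,\psi_j(\theta)/d\}\le16m_g(R).$$

For these configurations (3) holds with $A=A_g$ and every $k\in A_g$. Cohort $g$ is biased with probability $1/2$, independently of the others. Proposition 4 therefore gives $\mathbb E_\theta\mathrm{Exc}_k\ge\epsilon_g/32$. All excess risks in these instances are nonnegative, so summing over the hard cohorts completes the proof. ∎

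## Appendix G: Proof of Theorem 2

Constraint (1) holds by construction. For a set $A$, let $\hat n(A)$ be the number of examples sent by its active devices.

**Decoding.** An initial segment $J$ that contains an unsilenced device has $\mu(J)>p$. Its devices with $\mu_j\ge1$ send at most $2\mu(J)$ examples. The number sent by the others is a sum of independent Bernoulli variables with mean at most $\mu(J)$. By Chernoff's bound, $\hat n(J)\le4\mu(J)$ for all initial segments, except with probability $Ne^{-p/3}$. Assume this event.

Let $A$ be a nonempty set of active devices, with total power $P_A$. Let $j$ be its median device, weighted by the number of examples sent. Let $J$ be the initial segment ending at $j$, and put $\vartheta:=\mathrm{SNR}_j/\mu_j$. Then

$$\hat n(A)\le8\mu(J),\qquad P_A\ge\vartheta\,\hat n(A)/4,\qquad\mu(J)\le\frac T{128d}\log(1+\vartheta\mu(J)).$$

The last inequality uses $R\in\mathcal C$ and the ordering. Since $\log(1+\vartheta x)/x$ is decreasing, it remains true with $\hat n(A)/8$ in place of $\mu(J)$. Therefore

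$$T\log(1+P_A)\ge16d\,\hat n(A).$$

Consider a message tuple that is wrong exactly on $A$. The Bhattacharyya bound, averaged over the codebooks and the fading, contributes per slot

$$\mathbb E\frac1{1+\sum_{i\in A}|g_i|^2\,\mathrm{SNR}_i/(2\pi_i)}\le\mathbb E\frac1{1+|g|^2P_A/2}\le\frac{\ln(1+P_A/2)}{P_A/2}\le(1+P_A)^{-1/4}.$$

The first step is convexity. The second holds because $|g|^2$ stochastically dominates a uniform variable on $[0,1]$.

The pairwise error probability is thus at most $2^{-4d\hat n(A)}$, and there are at most $2^{2d\hat n(A)}$ such tuples. The total decoding error is at most $(1+2^{-2d})^N-1$.

**Learning.** Assume $\mathcal E_k(R)<1$, since otherwise there is nothing to prove. Let $J:=\{j:\Delta_{kj}\le\rho_k\}$ and $m:=\sum_{j\in J}m_{kj}$. Markov's inequality gives $\alpha(J)\ge1/2$. By the Cauchy–Schwarz inequality,

$$\rho_k+\sqrt{p/m}\le2\mathcal E_k(R).$$

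By Hoeffding's maximal inequality, empirical risk minimisation on $m'$ independent examples from devices in $J$ has expected excess risk at most $\min\{1,2\rho_k+2\sqrt{p/m'}\}$. There are two cases.

- If $\mu(J\setminus\{k\})\ge2p$, at least half of this mass is unsilenced. Chernoff's bound gives $m'\ge m/512$, except with probability $e^{-p/8}$.
- Otherwise $m\le n_k+256p$. Then $m'\ge n_k$ already gives $\min\{1,\sqrt{p/m'}\}\le\sqrt{257p/m}$.

All the failure probabilities sum to at most $M^{-1/2}\le\mathcal E_k(R)$. Hence $\mathrm{Risk}_k\le C\mathcal E_k(R)$.

Finally, the local minimiser of device $j$ has expected excess risk at most $2\Delta_{kj}+2\sqrt{p/n_j}$ at device $k$. Device $k$ adopts the best such model whenever $\mathcal M_k<\mathcal E_k(R)$, which proves the last claim. ∎
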